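# Online Control with Few of Many Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many of $S$ noisy sensors an online controller must ever use in order to compete with the best $k$ of them in hindsight. For a stable linear system with a $d$-dimensional state, stochastic noise, and adversarial quadratic costs on the unobserved state, the worst-case answer is $\Theta(kd)$, however large $S$ is. One can choose $6kd$ sensors before seeing any cost, discard the others, and obtain $\mathcal O(\sqrt{n\log(S+1)})$ regret over $n$ rounds. The noise may be arbitrarily correlated across sensors. For expected costs and a steady-state start, the same number suffices when the noise is also correlated in time. For uncorrelated sensors, the worst-case number lies between $(k+1)d-1$ and $(k+\frac32)d$. Our main tool is a selection theorem with no approximation loss: given any finite dictionary in a Hilbert space and any $d$-dimensional subspace, the span of at most $6kd$ atoms approximates every vector of the subspace at least as well as that vector's own best $k$ atoms.

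## 1 Introduction

Consider a linear dynamical system whose state $x_t\in\mathbb R^d$ is visible only through a finite set $\mathcal S$ of $S$ sensors:

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t^{(s)}=C^{(s)}x_t+v_t^{(s)}\quad(s\in\mathcal S).\tag{LDS}$$

Which sensor is most useful depends on the costs, and in online control these are not known in advance. Faw and Maguluri [FM26] showed that one can nevertheless compete with the best single-sensor controller in hindsight, with regret $\mathcal O(\mathrm{poly}\log(S)\sqrt n)$.

Their benchmark is motivated by limits on power and bandwidth, yet their algorithm reads all $S$ sensors in every round. Limiting the readings per round, a direction they announce, would still require every sensor to be installed. We ask instead:

*How many of the sensors need to be installed at all?*

The difficulty is that any given sensor may be the best one for some cost. If it is discarded, the retained sensors must make up for it exactly, since any constant loss per round gives linear regret.

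### 1.1 Our Results

We allow the benchmark to use any $k$ sensors. The benchmark of [FM26] corresponds to $k=1$.

**White noise.** Our first result covers noise that is independent over time, with any positive definite covariance across sensors.

**Theorem 1.1** (Informal statement of Theorem 4.1)**.** *There is a set of at most $6kd$ sensors, depending only on $k$, the sensor matrices and their noise covariance, from which an algorithm attains regret $\mathcal O(\sqrt{n\log(S+1)})$ against all $k$-sensor controllers. If the sensors are uncorrelated, fewer than $(k+\frac32)d$ suffice.*

**Colored noise.** When the noise is correlated in time, each sensor may be the only accurate one in its own frequency band. No small set can then reproduce the readings of the others, but a small set can still match their control performance.

**Theorem 1.2** (Informal statement of Theorem 4.1')**.** *For stationary sensor noise with any spectrum, and a steady-state start, $6kd$ sensors suffice to come within $\mathcal O(\sqrt n)$ of the expected cost of every stationary linear $k$-sensor controller of bounded power.*

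**Lower bound.** The order $kd$ is optimal, even if sensors can be installed as the costs are revealed.

**Theorem 1.3** (Informal statement of Theorem 4.2)**.** *There is a system with independent Gaussian sensors on which every algorithm that reads fewer than $(k+1)d-1$ distinct sensors suffers linear regret with constant probability.*

**Algorithm.** The algorithm selects its sensors once, fuses their readings, and runs gradient descent on expected costs. The main work is in the selection. With correlated noise, information is not additive over sensors: a sensor that measures only noise may be essential for cancelling the noise of another. Whitening does not help, since it mixes all $S$ sensors.

### 1.2 Related Works

Disturbance response control under partial observation is due to [SSH20], and the multi-sensor problem to [FM26]. Xu [Xu26] obtains sharp regret bounds for general policy classes by simulating the benchmark policies, which here would require all sensors.

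Sensor selection for filtering and LQG control usually optimizes one known objective under a budget [YRS17; TCPJ20]. Dictionary selection [DK11] approximately maximizes an average over targets, with guarantees that depend on the conditioning of the dictionary. We need one set that loses nothing for any objective.

The closest earlier results concern volumetric spanners [HK16; BMV23] and maximum-volume submatrices [MO18, Theorem 4.2]. In our language, they treat uncorrelated scalar sensors with $k=1$, and the latter gives $2d-1$ sensors. Repeating that construction $k$ times gives $k(2d-1)$, which we nearly halve for large $k$ and $d$. These arguments use additivity of information. For correlated sensors we know of no earlier bound independent of $S$, even for $k=1$.

Our proofs borrow several ideas. Ordering linear experiments by their information matrices is classical [HT74]. Lemma A.1 is in the spirit of the Kiefer–Wolfowitz theorem [KW60]. Lemma A.2 is a version of the barrier method [BSS12], and subsampling a least-squares fit while controlling its residual follows [KU21]. Appendix B uses the objective of a Huber-type scatter estimator [Mar76], which caps leverage scores as in [CLMMPS15]. Appendix C uses online gradient descent with memory [Zin03; AHM15], the weighted norm of [KDK23], and the steady-state covariance parametrization of [CHKLMT18].

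## 2 Problem Setting

**System model.** The system (LDS) runs for $t=0,\dots,n-1$. For $K\subseteq\mathcal S$, let $y_t^K$, $v_t^K$ and $C_K$ be the stacked readings, noises and sensor matrices, and let $V_K=\mathrm{Cov}(v_t^K)$. Write $v_t=v_t^{\mathcal S}$ and $V=V_{\mathcal S}$. As in the stochastic setting of [FM26], the system matrices and the second moments of the initial state and noise are known.

**Assumption 1** (System scaling)**.** We have $\|A^i\|\le R_A\rho_A^i$ with $\rho_A<1$, $\|B\|\le R_B$, and $\|C^{(s)}\|\le R_C$. Controls have dimension $d_u$, and each sensor has dimension at most $d_y$.

**Control objective.** An oblivious adversary chooses costs $c_t(x,u)=(x,u)^\top Q_t(x,u)$ with $0\preceq Q_t\preceq I$, and $c_t$ is revealed after $u_t$ is played. Let $\mathrm{Cost}(\cdot)=\sum_tc_t(x_t,u_t)$ be the total cost on the true states. We consider

$$\mathrm{Regret}_\Pi=\mathrm{Cost}(\mathrm{alg})-\inf_{\pi\in\Pi}\mathrm{Cost}(\pi),\qquad \overline{\mathrm{Regret}}_\Pi=\mathbb E\,\mathrm{Cost}(\mathrm{alg})-\inf_{\pi\in\Pi}\mathbb E\,\mathrm{Cost}(\pi).$$

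For the first quantity we bound the expected positive part, so that linear losses on some runs cannot be offset by gains on others.

**Comparator policy class.** Let $x_t^{\rm nat}$ and $y_t^{{\rm nat},K}$ be the states and readings under zero control. These readings can be computed from the sensors in $K$ alone:

$$y_t^{{\rm nat},K}=y_t^K-C_K\sum_{i=1}^tA^{i-1}Bu_{t-i}.$$

**Definition 2.1** ($k$-sensor controllers)**.** For $R>0$ and $\rho\in(0,1)$, the class $\Pi_k$ consists of the policies $u_t=\sum_{j=0}^tM_jy_{t-j}^{{\rm nat},K}$ with $|K|\le k$ and $\|M_j\|\le R\rho^j$.

By [FM26, Claim 3.4], $\Pi_1$ contains their class of single-sensor linear dynamical controllers. Their analysis also covers mixtures of all $S$ sensors, which are not part of our benchmark.

## 3 Online Control Algorithm with a Fixed Sensor Set

**Algorithm 1** Select, fuse, and descend

> **Input:** horizon $n$, sparsity $k$, radius $D$, step size $\eta$.
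> Select $T\subseteq\mathcal S$ and discard the other sensors. Set $N(0)=0$.
> **for** $t=0,\dots,n-1$ **do**
> 1. Read $y_t^T$ and play $u_t=u_t(N(t))$.
> 2. Observe $c_t$ and form $\ell_t(N)=\mathbb E\,c_t(x_t(N),u_t(N))$.
> 3. Let $N(t+1)$ be the projection of $N(t)-\eta\nabla\ell_t(N(t))$ onto $\{\|N\|\le D\}$.

Here $u_t(N)$ is defined in Phase 2, and $x_t(N)$ is the state reached by using $N$ in every round.

**Phase 1: Sensor selection.** Represent a measurement $a^\top x+g$ by the pair $(a,g)$, where the noise $g$ lies in a Hilbert space of random variables. Our main tool says that a few sources can reproduce every measurement with no extra noise.

**Theorem 3.1** (Lossless selection)**.** *Let $\mathcal H$ be a real Hilbert space and $(Z_i)_{i\in I}$ a finite family of linear subspaces of $\mathbb R^d\times\mathcal H$. There is $I'\subseteq I$ with $|I'|\le6d$ such that, for every $i\in I$ and $(a,g)\in Z_i$, some $(a,g')\in\sum_{j\in I'}Z_j$ has $\|g'\|\le\|g\|$.*

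**Corollary 3.2.** *Let $(Y_s)_{s\in\mathcal S}$ be subspaces of $\mathcal H$, and let $E=\mathrm{span}(f_1,\dots,f_d)\subseteq\mathcal H$. There is $T$ with $|T|\le6kd$ such that*

$$\mathrm{dist}\Big(f,\sum_{s\in T}Y_s\Big)\le\min_{|K|\le k}\mathrm{dist}\Big(f,\sum_{s\in K}Y_s\Big)\qquad\text{for all }f\in E.$$

*Proof.* Apply Theorem 3.1 to $Z_K=\{(a,\sum_ma_mf_m-y):a\in\mathbb R^d,\ y\in\sum_{s\in K}Y_s\}$ for $|K|\le k$. Let $T$ be the union of the selected sets. □

For $V\succ0$, define the information matrices $J_K=C_K^\top V_K^{-1}C_K$. Call $T$ *$k$-dominating* if $J_K\preceq J_T$ whenever $|K|\le k$.

**Corollary 3.3.** *For every $V\succ0$ there is a $k$-dominating set of size at most $6kd$.*

*Proof.* Argue in the same way with $Z_K=\{(C_K^\top\lambda,\lambda^\top v_0^K)\}_\lambda$, and use

$$\theta^\top J_K\theta=\sup_{(a,g)\in Z_K}\big(2a^\top\theta-\mathbb Eg^2\big).\qquad\square$$

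**Theorem 3.4** (Uncorrelated sensors)**.** *If $V\succ0$ is block diagonal, there is a $k$-dominating set of size less than $(k+\frac32)d$.*

**Phase 2: Fusion.** We describe this phase for white noise, with $T$ a $k$-dominating set. Write $J=J_T$, let $^+$ denote the pseudoinverse, and let $X\ge1$ bound $\|x_t^{\rm nat}\|_{L^2}$ for all $t$. Compress the readings to the $d$-dimensional signal

$$q_t=\big((J+J^2)^+\big)^{1/2}C_T^\top V_T^{-1}y_t^{{\rm nat},T}.$$

For $N=(N_j)_{0\le j<n}$ with $N_j\in\mathbb R^{d_u\times d}$, define

$$u_t(N)=\sum_{j=0}^tN_jq_{t-j},\qquad\|N\|^2=\frac{X^2}{1-\rho}\sum_j\rho^{-j}\|N_j\|_F^2.$$

We use the radius $D=\frac{XR}{1-\rho}\max_{|K|\le k}(\mathrm{tr}\,V_K+\|C_K\|_F^2)^{1/2}$.

**Phase 3: Control policy update.** The loss $\ell_t$ is a convex quadratic determined by $c_t$ and the known moments, so the iterates are deterministic. Gradients and projections refer to the Hilbert norm on $N$. We set

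$$\Lambda=1+\sum_{i\ge1}i\|A^{i-1}B\|,\qquad G=2\Lambda(X+\Lambda D),\qquad\eta=\frac{D}{G\sqrt n}.$$

## 4 Main Results and Proof Sketch

The notation $\mathcal O(\cdot)$ hides $k$, the dimensions, and the stated bounds on the system, noise and policies. It hides no dependence on $n$, $S$, or the condition number of $V$.

**Regime 1: White noise.**

**Assumption 2.** The vectors $x_0,w_0,v_0,w_1,v_1,\dots$ are independent, and each of $(w_t)$, $(v_t)$ is identically distributed with mean zero. The covariance $V\succ0$ has diagonal blocks of norm at most $R_V$. The vectors $x_0$, $w_t$ and $V^{-1/2}v_t$ have sub-Gaussian norm at most $\kappa$.

**Theorem 4.1.** *Under Assumptions 1 and 2, Algorithm 1 with any $k$-dominating set $T$ satisfies*

$$\overline{\mathrm{Regret}}_{\Pi_k}=\mathcal O(\sqrt n),\qquad\mathbb E\big[(\mathrm{Regret}_{\Pi_k})_+\big]=\mathcal O\big(\sqrt{n\log(S+1)}\big).$$

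*One can take $|T|\le6kd$ in general, and $|T|<(k+\frac32)d$ if $V$ is block diagonal.*

**Regime 2: Colored noise.**

**Assumption 2'.** The process $(w_t,v_t)_{t\in\mathbb Z}$ is centered and second-order stationary, and $w_t$ is uncorrelated with $(w_i)_{i<t}$ and $(v_i)_{i\le t}$. Before time $0$ the system runs uncontrolled in steady state, with $\|x_t^{\rm nat}\|_{L^2}\le X$. Each controller may use the past readings of its own sensors.

Let $\mathsf S$ be the unitary time shift on the closed span of the noise coordinates. Let $Y_K$ be the closed span of the coordinates of $y_t^{{\rm nat},K}$ for $t\le0$. The class $\Pi_k^{\rm st}$ consists of the policies $u_t=\mathsf S^tN$, for $t\ge0$, with $N\in Y_K^{d_u}$, $|K|\le k$ and $\|N\|_{L^2}\le D$. No decay of their memory is required.

**Theorem 4.1'.** *Under Assumptions 1 and 2', there is a set $T$ with $|T|\le6kd$, independent of $n$, $D$ and the costs, such that Algorithm 1 with $u_t(N)=\mathsf S^tN$, $N\in Y_T^{d_u}$, and the $L^2$ norm satisfies $\overline{\mathrm{Regret}}_{\Pi_k^{\rm st}}=\mathcal O(\sqrt n)$.*

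**Lower bound.**

**Theorem 4.2.** *Fix $d,k,R,\rho$, and let $m=(k+1)d-1$. There are $c>0$ and a system satisfying Assumptions 1 and 2, with $m$ scalar sensors and independent Gaussian noise, for which the following holds for all large $n$. For every algorithm that reads at most $m-1$ distinct sensors, possibly chosen adaptively and at random, some cost sequence gives*

$$\Pr[\mathrm{Regret}_{\Pi_k}\ge cn]\ge\frac1{2m}.$$

*If the sensors form a fixed set, some cost sequence also gives $\overline{\mathrm{Regret}}_{\Pi_k}\ge cn$.*

The comparators in this bound are static output feedbacks, and the costs have the separable form used in [FM26]. For their problem, with $k=1$ and block diagonal $V$, the bound is exact (Remark B.1).

### 4.1 Proof sketch for the selection theorem

It suffices to treat finitely many measurements $(a_i,g_i)$.

**Finding a dense estimator with slack.** Run weighted least squares on all measurements. The usual optimal-design objectives do not see the correlations, so we choose the weights by a fixed-point argument. The resulting estimator beats all but $d$ of the measurements, each by a margin proportional to the total weighted residual. We keep the exceptions.

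**Spending the slack.** By duality, a subset stays within these margins if a certain indefinite quadratic form is nonnegative on the common kernel of one linear constraint per selected measurement. Adding twice the sum of squares of all the constraints makes the form positive definite. A barrier argument removes this added term in steps of size $2/(5d+1)$, imposing one constraint per step. The last step needs no constraint, so $5d$ further measurements suffice.

## Conclusion and Future Work

Under stochastic noise and quadratic costs, the number of sensors needed for sublinear regret is governed by the state dimension and the sparsity of the benchmark. We have not determined the best constant for correlated noise, nor whether $(k+1)d-1$ uncorrelated sensors always suffice when $k\ge2$. We also make no claim of polynomial running time. A $k$-dominating set can be found offline by exhaustive search, and finding one efficiently under correlated noise is an open problem.

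## A Lossless Selection: Deferred Proofs

In Sections A.1–A.3, fix finitely many pairs $(a_i,g_i)$ such that the $a_i$ span $\mathbb R^d$ and the $g_i$ are linearly independent. Take $\mathcal H$ to be the span of the $g_i$.

### A.1 Choosing the weights

For positive weights $z_i$, define $M$, a linear map $L:\mathbb R^d\to\mathcal H$, and residuals $r_i$ by

$$M=\sum_iz_ia_ia_i^\top,\qquad La=\sum_iz_i(a_i^\top M^{-1}a)\,g_i,\qquad r_i=g_i-La_i.$$

They satisfy the normal equations

$$\sum_iz_i(a_i^\top\xi)\,r_i=0\qquad\text{for all }\xi\in\mathbb R^d.\tag{1}$$

Put $P=L^*L+M^{-1}$.

**Lemma A.1.** *There are positive weights such that $\sum_iz_i\|r_i\|^2\le d+\frac12$, and $a_i^\top Pa_i\le\|g_i\|^2$ for all but at most $d$ indices $i$.*

*Proof.* Let $p_i=z_ia_i^\top M^{-1}a_i$ and $\sigma_i=\|g_i\|^2-\|La_i\|^2$. Then $\sum_ip_i=d$. Applying (1) to the coordinate vectors gives $\sum_iz_i\langle La_i,r_i\rangle=0$, and hence

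$$\sum_iz_i\|r_i\|^2=\sum_iz_i\sigma_i.\tag{2}$$

Fix $\gamma\in(\frac d{d+1},1)$. Let $\delta>0$ be the least distance from a $g_i$ to the span of the others. Choose $0<z_-<z_+$ with

$$z_-\sum_i\|g_i\|^2\le\tfrac12,\qquad z_+(1-\gamma)^2\delta^2>d+\tfrac12.$$

On the box of weights with $z_-\le z_i\le z_+$, the functions

$$\Xi_i(z)=\min\{\gamma-p_i,\ a_i^\top M^{-1}a_i-\sigma_i\}$$

are continuous. By Brouwer's theorem, the map sending $z$ to the projection of $z+\Xi(z)$ onto the box has a fixed point. At this point, $z_i>z_-$ implies $\Xi_i\ge0$, and $z_i<z_+$ implies $\Xi_i\le0$.

If $z_i>z_-$, then $z_i\sigma_i\le p_i$. Otherwise $z_i\sigma_i\le z_-\|g_i\|^2$. Summing and using (2) proves the first claim.

Suppose that $z_i=z_+$ for some $i$. Then $p_i\le\gamma$. The coefficient of $g_i$ in $r_i$ is $1-p_i$, so $\|r_i\|\ge(1-\gamma)\delta$. This contradicts the first claim.

Thus $\Xi_i\le0$ for every $i$. That is, either $p_i\ge\gamma$ or $a_i^\top Pa_i\le\|g_i\|^2$. The first alternative holds for at most $d/\gamma<d+1$ indices. □

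### A.2 The barrier step

For quadratic forms $\mathcal A\succ0$ and $\mathcal B\succeq0$ on a finite-dimensional space, let $\mathrm{tr}_{\mathcal A}\mathcal B$ be the sum of the values of $\mathcal B$ on an $\mathcal A$-orthonormal basis. This quantity does not increase when $\mathcal A$ increases or when the space is restricted. Also, $\mathcal B\preceq(\mathrm{tr}_{\mathcal A}\mathcal B)\,\mathcal A$.

**Lemma A.2.** *Let $\mathcal B=\sum_i\varphi_i^2$ for linear functionals $\varphi_i$, and suppose that $\mathrm{tr}_{\mathcal A}\mathcal B\le\tau$ with $\tau>0$. Put $\mathcal A'=\mathcal A-\mathcal B/\tau$. For some $i$, the restrictions to $\ker\varphi_i$ satisfy $\mathcal A'\succ0$ and $\mathrm{tr}_{\mathcal A'}\mathcal B\le\tau$.*

*Proof.* If $\mathcal B$ has rank at most one, it vanishes on some $\ker\varphi_i$ and we are done. Otherwise its eigenvalues $\lambda_j$ relative to $\mathcal A$ are all less than $\tau$, so $\mathcal A'\succ0$ on the whole space.

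Work in $\mathcal A'$-orthonormal coordinates, and write $\varphi_i=\langle b_i,\cdot\rangle$ and $H=\sum_ib_ib_i^\top$. The eigenvalues $\mu_j$ of $H$ satisfy $\lambda_j=\mu_j/(1+\mu_j/\tau)$. By Cauchy–Schwarz,

$$(\mathrm{tr}\,H)^2\le\sum_j\lambda_j\cdot\sum_j\mu_j(1+\mu_j/\tau)\le\tau\,\mathrm{tr}\,H+\mathrm{tr}(H^2).$$

For $b_i\ne0$, the trace of $H$ on $b_i^\perp$ is $\mathrm{tr}\,H-b_i^\top Hb_i/\|b_i\|^2$. Its average with weights proportional to $\|b_i\|^2$ is $\mathrm{tr}\,H-\mathrm{tr}(H^2)/\mathrm{tr}\,H$, which is at most $\tau$. □

### A.3 Sparsification

**Lemma A.3.** *For the weights of Lemma A.1, there is a set $I_0$ of at most $5d$ indices such that every $a\in\mathbb R^d$ can be written as $a=\sum_{i\in I_0}\alpha_ia_i$ with $\|\sum_{i\in I_0}\alpha_ig_i\|^2\le a^\top Pa$.*

*Proof.* On $\mathbb R^d\oplus\mathcal H$, define $U(\xi,h)=M^{-1/2}\xi+L^*h$. Since $UU^*=P$, the operator $\mathsf P=U^*P^{-1}U$ is an orthogonal projection of rank $d$. Define

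$$\varphi_i(\xi,h)=\sqrt{z_i}\big(a_i^\top U(\xi,h)-\langle g_i,h\rangle\big)=\sqrt{z_i}\big(a_i^\top M^{-1/2}\xi-\langle r_i,h\rangle\big).$$

By (1),

$$\mathcal B:=\sum_i\varphi_i^2=\|\xi\|^2+\sum_iz_i\langle r_i,h\rangle^2.$$

Let $\mathcal G=\|h\|^2-\|\mathsf P(\xi,h)\|^2$ and $\mathcal A=\mathcal G+2\mathcal B$. Then

$$\mathcal A-\mathcal B=\|(I-\mathsf P)(\xi,h)\|^2+\sum_iz_i\langle r_i,h\rangle^2\ge0.$$

If $\mathcal A(\xi,h)=0$, then $\xi=0$ and $(\xi,h)=U^*b=(M^{-1/2}b,Lb)$ for some $b$. This forces $b=0$. Hence $\mathcal A\succ0$.

*The initial trace.* Extend an $\mathcal A$-orthonormal basis of $\ker\mathsf P$ by $d$ vectors. These $d$ vectors contribute at most $d$ to $\mathrm{tr}_{\mathcal A}\mathcal B$, because $\mathcal B\preceq\mathcal A$. On $\ker\mathsf P$ we have $\mathcal A\succeq\mathcal A_0:=2\|\xi\|^2+\|h\|^2$. So the other vectors contribute at most

$$\mathrm{tr}_{\mathcal A_0}\mathcal B=\frac d2+\sum_iz_i\|r_i\|^2\le\frac{3d+1}2.$$

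Thus $\mathrm{tr}_{\mathcal A}\mathcal B\le\tau:=(5d+1)/2$.

*Selecting the indices.* Apply Lemma A.2 successively $5d$ times, and let $I_0$ be the set of chosen indices. On $\bigcap_{i\in I_0}\ker\varphi_i$, the form $\mathcal A-(5d/\tau)\mathcal B$ is positive definite, and $\mathcal B$ has trace at most $\tau$ relative to it. Therefore, on this subspace,

$$0\preceq\mathcal A-\frac{5d+1}\tau\mathcal B=\mathcal G.$$

Taking $\xi=M^{1/2}(\theta-L^*h)$, so that $U(\xi,h)=\theta$, we obtain

$$a_i^\top\theta=\langle g_i,h\rangle\ \text{ for all }i\in I_0\quad\Longrightarrow\quad\theta^\top P^{-1}\theta\le\|h\|^2.\tag{3}$$

*Duality.* With $h=0$, (3) shows that $(a_i)_{i\in I_0}$ spans $\mathbb R^d$. Given $a$, choose $h=\sum_{I_0}\alpha_ig_i$ of least norm subject to $\sum_{I_0}\alpha_ia_i=a$. The Lagrange conditions give a $\theta$ satisfying the hypothesis of (3). Hence

$$\|h\|^2=a^\top\theta\le(a^\top Pa)^{1/2}(\theta^\top P^{-1}\theta)^{1/2}\le(a^\top Pa)^{1/2}\|h\|.\qquad\square$$

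### A.4 Proof of Theorem 3.1

Say that a collection of pairs *reproduces* $(a,g)$ if its span contains some $(a,g')$ with $\|g'\|\le\|g\|$. We first show that every finite collection has at most $6d$ members that reproduce all its members.

Under the standing assumptions above, take $I_0$ together with the at most $d$ exceptions of Lemma A.1. The exceptions reproduce themselves, and Lemma A.3 handles the other pairs.

In general, restrict to the span of the $a_i$; if this span is zero, the empty set works. Replace $g_i$ by $g_i\oplus\varepsilon e_i$, with new orthonormal vectors $e_i$. One selected set recurs along a sequence $\varepsilon\to0$. For each $i$, the minimum of $\|g'\|$ over $(a_i,g')$ in the span of the corresponding original pairs is at most $(\|g_i\|^2+\varepsilon^2)^{1/2}$ along this sequence. It is therefore at most $\|g_i\|$.

Now suppose that the theorem fails. For each $I'\subseteq I$ with $|I'|\le6d$, choose a witness in $\bigcup_iZ_i$ that $\sum_{j\in I'}Z_j$ does not reproduce. There are finitely many witnesses, so at most $6d$ of them reproduce all of them. These lie in at most $6d$ of the subspaces, which then reproduce their own witness. This is a contradiction. □

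## B Uncorrelated Sensors: Proof of Theorem 3.4

Here $J_K=\sum_{s\in K}J_s$. Let $\omega(x)=x$ on $[0,1]$ and $\omega(x)=1+\ln x$ for $x>1$, so that $\omega'(x)=\min\{1,1/x\}$. Fix $\varepsilon>0$. For $Q\succ0$ and $\alpha>0$, define

$$F_T^\alpha(Q)=\varepsilon\,\mathrm{tr}\,Q+\sum_{s\in T}\omega(\mathrm{tr}\,QJ_s)-\alpha\ln\det Q.$$

This function tends to infinity as $Q$ becomes singular or unbounded. It therefore has a minimizer, and every minimizer satisfies

$$\varepsilon I+\sum_{s\in T}\omega'(\mathrm{tr}\,QJ_s)J_s=\alpha Q^{-1}.\tag{4}$$

Set $\alpha=k+\frac12$ and $\Phi(T)=\min_QF_T^\alpha(Q)$. Choose $T\subseteq\mathcal S$ maximizing $\Phi(T)-|T|$.

**The set is small.** Suppose that $|T|\ge(\alpha+1)d$, and let $Q_1$ minimize $F_T^{\alpha+1}$. Multiplying its equation (4) by $Q_1$ and taking traces gives

$$\sum_{s\in T}\min\{\mathrm{tr}\,Q_1J_s,1\}<(\alpha+1)d.$$

So some $i\in T$ has $\mathrm{tr}\,Q_1J_i<1$, and thus $J_i\preceq Q_1^{-1}$. With $T'=T\setminus\{i\}$, it follows that

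$$\varepsilon I+\sum_{s\in T'}\omega'(\mathrm{tr}\,Q_1J_s)J_s\succeq\alpha Q_1^{-1}.\tag{5}$$

Let $Q$ minimize $F_{T'}^\alpha$, and let $\lambda$ be least with $Q\preceq\lambda Q_1$. If $\lambda>1$, then $\omega'(\mathrm{tr}\,QJ_s)\ge\omega'(\mathrm{tr}\,Q_1J_s)/\lambda$ and $\varepsilon>\varepsilon/\lambda$. Equations (4) and (5) then give $Q^{-1}\succ Q_1^{-1}/\lambda$, contradicting the minimality of $\lambda$.

Hence $Q\preceq Q_1$, so $\mathrm{tr}\,QJ_i<1$. This gives $\Phi(T)\le F_T^\alpha(Q)<\Phi(T')+1$, contradicting the choice of $T$.

**The set dominates.** Suppose that $\theta^\top J_K\theta>\theta^\top(\varepsilon I+J_T)\theta$ for some $|K|\le k$. Write $b_i=\theta^\top J_i\theta$. Let $s\in K\setminus T$ maximize $b_s$, and let $r=k-|K\cap T|\ge1$. Then

$$\varepsilon\|\theta\|^2+\sum_{i\in T\setminus K}b_i<rb_s.\tag{6}$$

Let $Q$ minimize $F^\alpha_{T\cup\{s\}}$, and rescale $\theta$ so that $\theta^\top Q^{-1}\theta=1$. Then $\theta\theta^\top\preceq Q$, so $b_s\le\mathrm{tr}\,QJ_s$. We show that $\Phi(T)<\Phi(T\cup\{s\})-1$, which again contradicts the choice of $T$.

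If $b_s>1$, this follows by evaluating $F_T^\alpha$ at $Q$. Otherwise put $\beta=r+\frac12$ and $1+t=\beta/(rb_s)>1$, and replace $Q$ by $Q+t\theta\theta^\top$. The objective changes as follows.

- The log-determinant increases by $\ln(1+t)$.
- Each term indexed by $K\cap T$ increases by at most $\ln(1+t)$, since $x\omega'(x)\le1$.
- The terms indexed by $T\setminus K$ and the trace term together increase by at most $trb_s$, by (6) and $\omega'\le1$.
- Deleting the term indexed by $s$, before the replacement, saves at least $b_s$.

With $y=(r+1)b_s/\beta$, we conclude that

$$\begin{aligned}\Phi(T)-\Phi(T\cup\{s\})&\le trb_s-b_s-\beta\ln(1+t)\\&=\beta(1-y+\ln y)-\big(r+\tfrac12\big)\ln\big(1+\tfrac1r\big)<-1.\end{aligned}$$

The last step uses $\ln y\le y-1$ and $\ln(1+1/r)>1/(r+\frac12)$.

Thus $|T|<(k+\frac32)d$ and $J_K\preceq\varepsilon I+J_T$ for all $|K|\le k$. One set $T$ recurs along a sequence $\varepsilon\to0$, and this set is $k$-dominating. □

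**Remark B.1** (The case $k=1$)**.** The classical maximum-volume argument (see [MO18]) also gives $2d-1$ for vector sensors, matching Theorem 4.2. Maximize $2^{-|T|}\det H_T$, where $H_T=\varepsilon I+J_T$. Adding a sensor with $J_s\not\preceq H_T$ would more than double the determinant. If $|T|\ge2d$, some $i\in T$ has $\mathrm{tr}\,H_T^{-1}J_i<\frac12$, and removing it would retain more than half the determinant. Now let $\varepsilon\to0$.

**Remark B.2** (Sensor failures)**.** For uncorrelated sensors, fewer than $(k+f+\frac32)d$ also tolerate the loss of any $f$ sensors before the run, against benchmarks that use the survivors. Indeed, let $T$ be $(k+f)$-dominating, $|F|\le f$, $|K|\le k$ and $K\cap F=\emptyset$. Then $J_K+J_{F\cap T}\preceq J_T$, so $J_K\preceq J_{T\setminus F}$.

## C Regret Bounds: Deferred Proofs

### C.1 Gradient descent on expected costs

**Lemma C.1.** *Suppose that $u_t(N)$ is linear in $N$ and $\|u_t(N)\|_{L^2}\le\|N\|$. Then, for every $\|N\|\le D$,*

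$$\mathbb E\,\mathrm{Cost}(\mathrm{alg})\le\sum_t\ell_t(N)+2DG\sqrt n.$$

*Proof.* The affine map $N\mapsto(x_t(N),u_t(N))\in L^2$ is $\Lambda$-Lipschitz and has norm at most $X+\Lambda D$ on the ball. Hence $\|\nabla\ell_t\|\le G$ there. Projected gradient descent [Zin03] has regret at most $D^2/(2\eta)+\eta G^2n/2=DG\sqrt n$ on the losses $\ell_t$, and each step has length at most $D/\sqrt n$. Since the iterates are deterministic,

$$\|x_t-x_t(N(t))\|_{L^2}\le\sum_{i=1}^t\|A^{i-1}B\|\,\|N(t-i)-N(t)\|\le\Lambda D/\sqrt n.$$

The actual pair $(x_t,u_t)$ also has $L^2$ norm at most $X+\Lambda D$. Therefore $\mathbb Ec_t(x_t,u_t)\le\ell_t(N(t))+DG/\sqrt n$. Summing over $t$ proves the lemma. □

### C.2 Proof of Theorem 4.1

**Expected costs.** The vector $C_T^\top V_T^{-1}y_t^{{\rm nat},T}$ equals $Jx_t^{\rm nat}$ plus independent centered noise of covariance $J$. Hence $\mathbb Eq_tq_t^\top\preceq X^2I$. By Cauchy–Schwarz, $\|u_t(N)\|_{L^2}\le X\sum_j\|N_j\|_F\le\|N\|$.

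Fix $\pi=(K,(M_j))\in\Pi_k$. Since $J_K\preceq J$, we have $C_KJ^+J=C_K$ and $C_KJ^+C_K^\top\preceq V_K$. Put $\Gamma=C_KJ^+(J+J^2)^{1/2}$. Then

$$\Gamma q_t=C_Kx_t^{\rm nat}+\tilde v_t,\qquad\mathrm{Cov}(\tilde v_t)\preceq V_K,\qquad\Gamma\Gamma^\top\preceq V_K+C_KC_K^\top,$$

where $\tilde v_t$ is a linear function of $v_t^T$. So the parameter $N_j=M_j\Gamma$ satisfies $\|N\|\le D$, and it runs $\pi$ with $\tilde v_t$ in place of $v_t^K$.

Both noises are centered, independent over time, and independent of $x^{\rm nat}$. The second-moment matrix of $(x_t(N),u_t(N))$ is therefore at most that of $(x_t^\pi,u_t^\pi)$. Hence $\ell_t(N)\le\mathbb Ec_t(x_t^\pi,u_t^\pi)$, and Lemma C.1 gives $\overline{\mathrm{Regret}}_{\Pi_k}\le2DG\sqrt n$.

**Fluctuations.** Put $\zeta_t^K=(w_{t-1},v_t^K)$ with $w_{-1}=x_0$, padded with zeros to dimension $d+kd_y$. These vectors are independent over $t$, and their coordinates have sub-Gaussian norm $\mathcal O(1)$. For lags $i,j$, coordinates $a,b$, and deterministic weights $|\beta_t|\le1$, consider

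$$\Delta^K=\sum_{t=\max(i,j)}^{n-1}\beta_t\big(\zeta^K_{t-i,a}\zeta^K_{t-j,b}-\mathbb E\,\zeta^K_{t-i,a}\zeta^K_{t-j,b}\big).$$

If $i=j$, the summands are independent. Otherwise they split into two groups of independent summands, according to the parity of $\lfloor t/|i-j|\rfloor$. Bernstein's inequality for sub-exponential variables [Ver18] gives $\Pr[|\Delta^K|>\lambda]\le4\exp(-c\min\{\lambda^2/n,\lambda\})$. A union bound over the at most $(S+1)^k$ sets $K$ yields

$$\mathbb E\max_K|\Delta^K|=\mathcal O\big(\sqrt{n\log(S+1)}+\log(S+1)\big).\tag{7}$$

For $\pi\in\Pi_k$ we can write $(x_t^\pi,u_t^\pi)=\sum_{i=0}^t\Psi_i^\pi\zeta_{t-i}^K$. The coefficients are convolutions of geometrically decaying sequences, so $\|\Psi_i^\pi\|\le\psi_i$ for a sequence independent of $\pi$ with $\sum_i\psi_i=\mathcal O(1)$.

Expand $\mathrm{Cost}(\pi)-\mathbb E\,\mathrm{Cost}(\pi)$ in coordinates. Each pair $(i,j)$ contributes $\mathcal O(1)$ variables $\Delta^K$, whose weights are entries of $Q_t$, with coefficients at most $\psi_i\psi_j$ in absolute value. So the right side of (7) also bounds $\mathbb E\sup_\pi|\mathrm{Cost}(\pi)-\mathbb E\,\mathrm{Cost}(\pi)|$. Moreover, $\mathbb E\,\mathrm{Cost}(\pi)-\mathrm{Cost}(\pi)\le\mathcal O(n)$ always, which covers the case $\log(S+1)>n$. Thus

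$$\mathbb E\sup_\pi\big(\mathbb E\,\mathrm{Cost}(\pi)-\mathrm{Cost}(\pi)\big)_+=\mathcal O\big(\sqrt{n\log(S+1)}\big).$$

The same expansion applies to the algorithm. The signal $q_t$ is a contraction of $x_t^{\rm nat}$ plus a linear function of $v_t$ with covariance at most $I$, whose coordinates have sub-Gaussian norm at most $\kappa$. The coefficients are deterministic and satisfy $\|N_j(t)\|_F\le D\rho^{j/2}$, so their time dependence can be absorbed into the weights $\beta_t$. This gives $\mathbb E|\mathrm{Cost}(\mathrm{alg})-\mathbb E\,\mathrm{Cost}(\mathrm{alg})|=\mathcal O(\sqrt n)$. Adding the three bounds proves the theorem. □

### C.3 Proof of Theorem 4.1'

Let $\Sigma_K$ be the error covariance of the projection of $x_0^{\rm nat}$ onto $Y_K$. Apply Corollary 3.2 with $f_1,\dots,f_d$ the coordinates of $x_0^{\rm nat}$. This gives $|T|\le6kd$ and $\Sigma:=\Sigma_T\preceq\Sigma_K$ for all $|K|\le k$.

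Let $\xi_t$ be the projection of $x_t^{\rm nat}$ onto $\mathsf S^tY_T$, and let $e_t=x_t^{\rm nat}-\xi_t$. Define the innovations

$$\nu_{t+1}=\xi_{t+1}-A\xi_t=Ae_t+w_t-e_{t+1}.$$

Their coordinates lie in $\mathsf S^{t+1}Y_T$ and are orthogonal to $\mathsf S^tY_T$. So $(\nu_t)$ is white, with covariance $\Omega=A\Sigma A^\top+W-\Sigma$, where $W=\mathrm{Cov}(w_t)$.

Fix a comparator $N\in Y_K^{d_u}$. Let $\mathsf Z$ be the covariance of $(x_0,u_0)$ in its steady state, obtained by applying $u_t=\mathsf S^tN$ for all $t\in\mathbb Z$. The coordinates of $(x_0-x_0^{\rm nat},u_0)$ lie in $Y_K$, so $\mathsf Z\succeq\mathrm{diag}(\Sigma_K,0)$. Hence $\hat{\mathsf Z}:=\mathsf Z-\mathrm{diag}(\Sigma,0)\succeq0$. Stationarity gives $\mathsf Z_{xx}=[A\ B]\mathsf Z[A\ B]^\top+W$, that is,

$$\hat{\mathsf Z}_{xx}=[A\ B]\hat{\mathsf Z}[A\ B]^\top+\Omega.$$

Let $\Theta=\hat{\mathsf Z}_{ux}\hat{\mathsf Z}_{xx}^+$ and $F=A+B\Theta$. The Schur complement inequality gives

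$$\begin{bmatrix}I\\\Theta\end{bmatrix}\hat{\mathsf Z}_{xx}\begin{bmatrix}I\\\Theta\end{bmatrix}^\top\preceq\hat{\mathsf Z},\qquad\text{and hence}\qquad F\hat{\mathsf Z}_{xx}F^\top+\Omega\preceq\hat{\mathsf Z}_{xx}.$$

Iterating the second inequality shows that $\hat x_t=\sum_{j\ge0}F^j\nu_{t-j}$ converges in $L^2$, with covariance at most $\hat{\mathsf Z}_{xx}$.

Put $\tilde u_t=\Theta\hat x_t$ and $\tilde x_t=\hat x_t+e_t$. Then $\tilde x_{t+1}=A\tilde x_t+B\tilde u_t+w_t$. Since $A$ is stable, this is the steady state of the policy $\tilde N=\Theta\hat x_0\in Y_T^{d_u}$. As $e_t$ is orthogonal to $\hat x_t$,

$$\mathrm{Cov}(\tilde x_t,\tilde u_t)\preceq\hat{\mathsf Z}+\mathrm{diag}(\Sigma,0)=\mathsf Z.$$

So $\|\tilde N\|\le D$, and for every $Q_t$ the steady-state cost of $\tilde N$ is at most that of $N$.

Switching either policy on at time $0$ changes its state by $\mathcal O(\rho_A^t)$ in $L^2$, and its total expected cost by $\mathcal O(1)$. Lemma C.1 completes the proof. □

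## D Lower Bound: Proof of Theorem 4.2

**The sensors.** Each sensor measures the inner product of $x_t$ with a vector, plus independent $\mathcal N(0,1)$ noise. Take $k$ copies of $\lambda e_1$, where $\lambda^2>d(k+1)k^2$. For each $j=2,\dots,d$, take the group of $k+1$ vectors $e_j+ie_1$, for $0\le i\le k$. This gives $m$ sensors.

For every sensor $s$ there is a set $K_s$ of size $k$ with $J_{K_s}\not\preceq J_{\mathcal S\setminus\{s\}}$.

- If $s$ is a copy of $\lambda e_1$, let $K_s$ consist of all $k$ copies, and test against $e_1$.
- If $s=e_j+ie_1$, let $K_s$ be its group with one other member $e_j+i'e_1$ removed. For $\theta=e_1+te_j$, we have $\theta^\top(J_{K_s}-J_{\mathcal S\setminus\{s\}})\theta=2(i-i')t+\text{const}$, which is positive for a suitable $t$.

Put $P_K=(I+J_K)^{-1}$. Since inversion reverses the order, there are unit vectors $\theta_s$ and a number $\gamma>0$ with

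$$\theta_s^\top P_{\mathcal S\setminus\{s\}}\theta_s\ge\theta_s^\top P_{K_s}\theta_s+3\gamma\qquad\text{for all }s.$$

**The plant and the comparators.** Let $A=aI$, $B=I$ and $x_0,w_t\sim\mathcal N(0,I)$, where $0<a\le\min\{R,\rho\}$ and $a^2/(1-a^2)\le\gamma$. Write

$$\sigma_s^2=1+a^2\theta_s^\top P_{\mathcal S\setminus\{s\}}\theta_s,\qquad\delta=a^2\gamma.$$

With $K=K_s$, let $\pi_s$ be the feedback $u_t=M_0y_t^K$, where $M_0=-aP_KC_K^\top$. In the form of Definition 2.1, it has $M_j=M_0C_K(aP_K)^{j-1}M_0$ for $j\ge1$. Thus $\|M_j\|\le a^{j+1}$ for all $j\ge0$, and $\pi_s\in\Pi_k$. Its closed loop is

$$x_{t+1}=aP_K(x_t-C_K^\top v_t^K)+w_t.$$

By induction, $\mathrm{Cov}(x_t)\preceq I+\frac{a^2}{1-a^2}P_K\preceq\frac1{1-a^2}I$. Hence $\mathbb E(\theta_s^\top x_t)^2\le\sigma_s^2-2\delta$.

Define $c^{(s)}(x,u)=(\theta_s^\top x)^2+r\|u\|^2$. For a small enough $r\in(0,1]$, each $\pi_s$ pays at most $\sigma_s^2-\delta$ per round in expectation under $c^{(s)}$.

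**An algorithm that never reads $s$.** For $t\ge1$, let $\mathcal F_t$ be generated by the algorithm's random seed, $x_0$, $w_0,\dots,w_{t-2}$, $v_0,\dots,v_{t-1}$, and $y_t^{\mathcal S\setminus\{s\}}$. Then $u_t$ is $\mathcal F_t$-measurable, and $x_t$ is conditionally Gaussian with covariance $P_{\mathcal S\setminus\{s\}}$. So $\theta_s^\top x_{t+1}$ is conditionally Gaussian with variance $\sigma_s^2$.

Under the constant cost $c^{(s)}$, this gives $\overline{\mathrm{Regret}}_{\Pi_k}\ge\delta n-\mathcal O(1)$, which proves the claim for fixed sets. It also gives, for every $\mu>0$,

$$\mathbb E\big[e^{-\mu(\theta_s^\top x_{t+1})^2}\mid\mathcal F_t\big]\le(1+2\mu\sigma_s^2)^{-1/2}.$$

Since $x_{t+1}$ is $\mathcal F_{t+2}$-measurable, we may apply a Chernoff bound to the even and odd rounds separately. On any fixed interval of $h$ rounds, with probability $1-o(1)$ as $h\to\infty$, uniformly over such algorithms,

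$$\sum_t(\theta_s^\top x_t)^2\ge h(\sigma_s^2-\delta/4).\tag{8}$$

**Adaptive algorithms.** Number the sensors $1,\dots,m$, and use $m$ phases of length $h=\lfloor n/m\rfloor$. For a small $\varepsilon>0$, define cost sequence $j$ to be $\varepsilon^{m-i}c^{(i)}$ during phase $i\le j$, and $\|u\|^2/n$ after phase $j$.

On sequence $m$, some sensor $j$ is never read with probability at least $1/m$. Sequences $j$ and $m$ agree through phase $j$. So on sequence $j$, with probability at least $1/m$, the algorithm does not read $j$ through that phase. On this event it agrees through phase $j$ with the algorithm obtained by replacing all readings of $j$ by zero. By (8), with probability at least $1/m-o(1)$,

$$\mathrm{Cost}(\mathrm{alg})\ge h\varepsilon^{m-j}(\sigma_j^2-\delta/4).$$

On the other hand, $\mathbb E\,\mathrm{Cost}(\pi_j)\le h\varepsilon^{m-j}(\sigma_j^2-\delta+C\varepsilon)+\mathcal O(1)$, where $C$ depends only on the system. By Appendix C.2, $\mathrm{Cost}(\pi_j)$ is within $o(n)$ of its mean with probability $1-o(1)$. Choose $\varepsilon\in(0,1)$ with $C\varepsilon\le\delta/4$. For large $n$, the regret is then at least $h\varepsilon^m\delta/4$ with probability at least $1/(2m)$. □
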